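# A short proof of the regularization property of the risk-based discrepancy principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benvenuto and Campi introduced a risk-based rule for stopping the Landweber iteration, started at zero, on a finite linear system with white noise of variance $\sigma^2$. Their main theorem asserts that the selected iterate converges in mean square to the minimum norm solution as $\sigma\to0$. We prove it in a few lines from the stopping inequality, for every admissible step size. The proof uses only the second moment of the noise and gives an explicit $O(\sigma^2)$ bound on the risk. If the rule is never met, the iteration is run to its limit. For Gaussian noise, we show that this has positive probability exactly when the matrix lacks full row rank, and that the order $\sigma^2$ is exact.

*Keywords:* Landweber algorithm, Discrepancy principle, Stopping rule, Regularization, Mean square convergence

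## 1. Introduction

The iteration of Landweber [1] is one of the basic tools for linear inverse problems [2]. With noisy data its late iterates amplify the noise, so the method must be paired with a stopping rule. When the noise level is known, such rules follow two main ideas. The discrepancy principle [3] compares the residual with a fixed threshold. The monotone error rule [4] continues as long as the error is guaranteed to decrease. The Risk-based Discrepancy Principle (RDP) of Benvenuto and Campi [5] is a statistical rule of the second kind: it stops when an unbiased estimate of the increment of the risk becomes non-negative. Theorem 5 of [5] states that the RDP is a regularization method in expectation. The argument given there, which is the only one known to us, follows the pattern of the deterministic analysis in [6]. It takes a sequence of noise levels and separates two cases, according to whether the stopping indices have a finite accumulation point or diverge. In the second case it telescopes the risk increments, invokes unbiasedness, compares noisy with noise-free iterates, and takes two successive limits.

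Here we show that none of these steps is needed. The stopping inequality bounds the residual by a deterministic multiple of $\sigma$, and the generalized inverse maps the sum of residual and noise to the reconstruction error. This gives an error bound for each realization of the noise, and it only remains to square and average. Estimating the error through residual plus noise is a classical device for the discrepancy principle and the residual method (see [2, Section 4.3], [7] and [8, Proposition 6.10]). Our contribution is to observe that it settles the theorem of [5], with a rate. Section 2 recalls the rule and contains the whole proof. Section 3, which that proof does not use, corrects the finiteness statement of [5] and gives a lower bound on the risk. Section 4 summarizes the results.

## 2. The stopping rule and its regularization property

Let $A\neq0$ be a real $M\times N$ matrix and $A^\dagger$ its Moore–Penrose inverse. Norms are Euclidean for vectors and spectral for matrices. The exact data are $y^*=Ax^*$, where $x^*=A^\dagger y^*$ is the minimum norm solution. We observe $y^\sigma=y^*+e$, where the noise $e$ has mean zero and covariance $\sigma^2I$, with $\sigma>0$. The Landweber iterates and their residuals are

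$$
x_0^\sigma=0,\qquad x_{k+1}^\sigma=x_k^\sigma-\tau A^Tr_k^\sigma,\qquad r_k^\sigma:=Ax_k^\sigma-y^\sigma, \tag{1}
$$

where $0<\tau<2\|A\|^{-2}$. We set

$$
B:=I-\tau AA^T,\qquad \gamma:=1-\frac{\tau}{2}\|A\|^2>0 .
$$

The symmetric $M\times M$ matrix $B$ has its eigenvalues in $(-1,1]$, and (1) gives $r_k^\sigma=-B^ky^\sigma$. Thus $-B^k$ is the residual operator denoted by $R_k$ in [5].

The RDP selects the first index $K=K(\sigma,y^\sigma)$ at which

$$
\|r_k^\sigma\|^2-\frac{\tau}{2}\|A^Tr_k^\sigma\|^2\le\sigma^2\operatorname{tr}(B^k). \tag{2}
$$

This is inequality (7) of [5]. If no index satisfies (2), the iteration never stops. We then put $K=\infty$ and take as output its limit $x_\infty^\sigma=A^\dagger y^\sigma$.

**Theorem 1. Regularization.** *Let $x_0^\sigma=0$ and $0<\tau<2\|A\|^{-2}$, and let $x^*$ be the minimum norm solution. For every realization of the noise,*

$$
\|x_K^\sigma-x^*\|\le\|A^\dagger\|\left(\|e\|+\sigma\sqrt{M/\gamma}\right). \tag{3}
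$$

*Consequently,*

$$
\mathbb E\|x_K^\sigma-x^*\|^2\le 2\left(1+\gamma^{-1}\right)M\|A^\dagger\|^2\sigma^2\longrightarrow0\qquad\text{as }\sigma\to0. \tag{4}
$$

PROOF. By (1), every iterate lies in the range of $A^T$, where $A^\dagger A$ is the identity. Hence

$$
x_k^\sigma-x^*=A^\dagger(Ax_k^\sigma-y^*)=A^\dagger(e+r_k^\sigma). \tag{5}
$$

If $K<\infty$, the stopping inequality (2) gives

$$
\gamma\|r_K^\sigma\|^2\le\|r_K^\sigma\|^2-\frac{\tau}{2}\|A^Tr_K^\sigma\|^2\le\sigma^2\operatorname{tr}(B^K)\le M\sigma^2, \tag{6}
$$

and (3) follows from (5). If $K=\infty$, the error is $A^\dagger e$ and (3) holds as well. To obtain (4), square (3) and use $(a+b)^2\le2a^2+2b^2$ and $\mathbb E\|e\|^2=M\sigma^2$. $\square$

Identity (5) also verifies the classical value of the limit used to define $x_\infty^\sigma$. Indeed, $B^k$ tends to the orthogonal projector $P$ onto $\ker A^T=\ker A^\dagger$, so that $A^\dagger r_k^\sigma\to-A^\dagger Py^\sigma=0$.

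Taking $x^*$ to be the minimum norm solution does not weaken the theorem. This choice is implicit in [5], whose argument needs the noise-free iterates to converge to $x^*$. It is also necessary. If $\tilde x$ is any other solution, then $\tilde x-x^*\in\ker A$ is orthogonal to $x_K^\sigma-x^*$, and therefore

$$
\mathbb E\|x_K^\sigma-\tilde x\|^2=\mathbb E\|x_K^\sigma-x^*\|^2+\|x^*-\tilde x\|^2\longrightarrow\|x^*-\tilde x\|^2>0 .
$$

The bound (4) is uniform in $x^*$ and does not require Gaussian noise. The case of an estimated variance is covered too. If the rule is run with a random value $\hat\sigma\ge0$, possibly computed from the same data, then (3) holds with $\hat\sigma$ in place of $\sigma$. The risk then tends to zero with $\sigma$ provided that $\mathbb E\hat\sigma^2\to0$.

## 3. Complementary results

Theorem 1 allows for $K=\infty$, and its bound contains the factor $\|A^\dagger\|$, which is large for ill-conditioned problems. We now show that both features come from the rule itself.

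Theorem 4 of [5] states that $K$ is always finite. Its proof uses $\|B^k\|\to0$, which holds only if $A$ has full row rank. Part (i) below is that argument made explicit, and part (ii) shows that the rank condition cannot be omitted.

**Theorem 2. Finiteness.** *Let $d:=M-\operatorname{rank}A$ and $\sigma>0$.*

*(i) If $d=0$, then $K$ is finite for every $y^\sigma$.*

*(ii) If $d\ge1$ and $e\sim\mathcal N(0,\sigma^2I)$, then*

$$
\mathbb P(K=\infty)\ge\mathbb P(\chi_d^2>M)>0,\qquad \mathbb P(K<\infty)\ge\mathbb P(\chi_d^2<d)>0, \tag{7}
$$

*where $\chi^2_d$ is a chi-squared variable with $d$ degrees of freedom.*

PROOF. Let $q_k$ be the left-hand side of (2).

(i) Here $\beta:=\|B\|<1$. For even $k\ge2$ we have $\operatorname{tr}(B^k)\ge\beta^k$ and $q_k\le\beta^{2k}\|y^\sigma\|^2$. Thus (2) holds for every such $k$ with $\beta^k\|y^\sigma\|^2\le\sigma^2$.

(ii) From $PA=0$ we get $Pr_k^\sigma=-Pe$. Since also $A^TP=0$,

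$$
q_k\ge\|Pr_k^\sigma\|^2+\gamma\|(I-P)r_k^\sigma\|^2\ge\|Pe\|^2 .
$$

As $\operatorname{tr}(B^k)\le M$, no index satisfies (2) when $\|Pe\|^2>M\sigma^2$. On the other hand, $B^k\to P$ gives $q_k\to\|Pe\|^2$ and $\operatorname{tr}(B^k)\to d$. So (2) eventually holds when $\|Pe\|^2<d\sigma^2$. Finally, $\|Pe\|^2/\sigma^2$ has the law of $\chi_d^2$. $\square$

For example, if $A=(1,0)^T$, the rule never stops with probability at least $\mathbb P(\chi_1^2>2)>0.15$, at every noise level.

The conclusion of Theorem 1 persists if one prefers to discard the runs that never stop. The second bound in (7) does not depend on $\sigma$, so in case (ii)

$$
\mathbb E\left(\|x_K^\sigma-x^*\|^2\,\middle|\,K<\infty\right)\le\frac{2(1+\gamma^{-1})M\|A^\dagger\|^2}{\mathbb P(\chi_d^2<d)}\,\sigma^2\longrightarrow0 .
$$

Relations (5) and (6) also bound the risk from below. We write $t_+:=\max(t,0)$.

**Theorem 3. Lower bound.** *Let $e\sim\mathcal N(0,\sigma^2I)$ and let $Z$ be a standard normal variable. Under the assumptions of Theorem 1,*

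$$
\mathbb E\|x_K^\sigma-x^*\|^2\ge c\,\|A^\dagger\|^2\sigma^2,\qquad c:=\mathbb E\left[\left(|Z|-\sqrt{M/\gamma}\right)_+^2\right]>0. \tag{8}
$$

PROOF. Put $w=r_K^\sigma$ if $K<\infty$ and $w=0$ otherwise. By (5) and (6), $x_K^\sigma-x^*=A^\dagger(e+w)$ with $\|w\|\le\sigma\sqrt{M/\gamma}$. Choose unit singular vectors $u,v$ such that $(A^\dagger)^Tv=\|A^\dagger\|u$. Then

$$
\|x_K^\sigma-x^*\|\ge|\langle v,A^\dagger(e+w)\rangle|=\|A^\dagger\|\,|\langle u,e+w\rangle|\ge\|A^\dagger\|\left(|\langle u,e\rangle|-\sigma\sqrt{M/\gamma}\right)_+ .
$$

Since $\langle u,e\rangle$ has the law of $\sigma Z$, squaring and taking expectations gives (8). $\square$

For Gaussian noise, the risk therefore lies between two positive multiples of $\|A^\dagger\|^2\sigma^2$, with constants depending only on $M$ and $\gamma$. The two constants are far apart when $M$ is large, and we do not claim that either is optimal. A similar sensitivity to small singular values is known for other rules. It appears for unbiased risk estimation in Tikhonov regularization [9], and the ordinary discrepancy principle can fail to converge in mean square in infinite dimensions [10, Section 3.1].

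Theorem 3 also explains why it is useful to avoid telescoping the risk. The estimator of the risk increment in [5] is $\bar f_k=2\tau(\sigma^2\operatorname{tr}(B^k)-q_k)$. It is unbiased for each fixed $k$, but equation (10) of [5] sums it between indices that depend on the data, and such sums need not be unbiased. To see this, take Gaussian noise, $A$ of full row rank and $x^*=0$. Then $\sum_{k=0}^{K-1}\bar f_k\le0$ by the definition of $K$, whereas $\mathbb E\|x_K^\sigma-x^*\|^2-\|x_0^\sigma-x^*\|^2>0$ by (8). This difficulty does not arise in Theorem 1, because (3) holds for each realization.

## 4. Conclusion

For a finite linear system, the mean square convergence of the RDP solution to the minimum norm solution follows from the identity (5) and the inequality (6). Runs that never stop, which can occur only without full row rank, are continued to their limit. The argument gives a risk of order at most $\sigma^2$ for any white noise, uniformly in the solution, and this order is exact for Gaussian noise.
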